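# Score-Aware Barriers and Polynomial Convergence of Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Known convergence rates for gradient ascent on softmax policies deteriorate polynomially with the horizon, the mixing time, or a distribution-mismatch coefficient. Without regularization, the method can take exponential time. We show that a single regularizer removes these dependencies: the sum of the logarithms of the stationary state–action probabilities. Consider any communicating Markov decision process (MDP) with $n$ states, $m$ state–action pairs and diameter $D$. Euclidean gradient ascent with a constant step size, started from the uniform policy, finds an $\epsilon$-optimal policy for the average reward in $O(m^2n^2\log(mD)+m^{3/2}n\log(m/\epsilon))$ steps. For discounted MDPs the dependence on the horizon is logarithmic, so the method finds an exactly optimal policy in polynomially many steps. The key observation is that the stationary distribution of every finite MDP is a marginal of an exponential family on spanning trees, whose natural parameter is the softmax parameter. Its score is therefore bounded in terms of $n$ alone. When the model is known, the same representation gives an initialization that removes the diameter and the horizon from the iteration count altogether.

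## 1. Introduction

Policy-gradient methods improve a randomized policy by following the gradient of its performance. The gradient at a state is weighted by how often the current policy visits that state. A state that matters to the optimal policy may therefore receive an exponentially small update.

Existing analyses deal with this through assumptions. In the discounted setting, Agarwal et al. (2021) obtain rates that are polynomial in the horizon $1/(1-\gamma)$ and in a mismatch coefficient, which is controlled by requiring an exploratory initial distribution. In the average-reward setting, Kumar et al. (2024) require every policy to be ergodic, and their constants depend on mixing. Li et al. (2023) prove that unregularized softmax ascent can take exponential time, and point to regularization as a possible remedy. This leaves the following question open.

> Can ordinary gradient ascent on softmax parameters, with a suitable regularizer, solve every communicating MDP in polynomially many steps, with no mismatch coefficient and no polynomial factor of the horizon or the mixing time?

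We answer it affirmatively, starting from an idea of Comte et al. (2025). If the stationary distribution is an exponential family in the policy parameter, then its score is a centered sufficient statistic, and the policy gradient can be expressed through a covariance. They use this to estimate gradients in product-form systems. We show that a version of this structure is present in every finite MDP, and we use it to control the optimization landscape.

The contributions are as follows.

- We represent the stationary distribution as a marginal of an exponential family with a binary sufficient statistic. This bounds its score, and the curvature of the average reward, by quantities that depend only on the number of states (Theorem 1).
- We prove that softmax ascent with a barrier on the stationary distribution converges globally in polynomially many steps, even with inexact gradients (Theorem 2 and Corollary 3). The logarithms of the horizon and the accuracy are necessary for methods that start from the uniform policy and take bounded steps (Proposition 4).
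- We give a model-based initialization whose iteration count does not depend on the transition probabilities or the discount factor (Theorem 5).

### 1.1 Scores of the Stationary Distribution

Let $\mu_i(\theta)$ be the stationary probability of the state–action pair $i$ under the softmax policy with parameter $\theta$. We construct a random vector $x\in\{0,1\}^m$ with exactly $n$ ones, and a random pair $I$ with law $\mu(\theta)$, such that
$$\nabla\log\mu_i(\theta)=\mathbb E[x\mid I=i]-\mathbb E[x].$$
The norm of the right-hand side is at most $\sqrt{2n}$, however small $\mu_i$ is and however slowly the chain mixes.

### 1.2 Convergence of the Regularized Method

Let $J$ be the average reward. We ascend
$$F_\beta(\theta)=\beta J(\theta)+B(\theta),\qquad B(\theta)=\sum_i\log\mu_i(\theta),\tag{1}$$
and gradually increase $\beta$. The gradient of $B$ is the sum of the scores. Equivalently, each update is a standard policy-gradient step for the reward $\beta r_i+1/\mu_i(\theta)$.

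Two facts drive the analysis. First, the bonus $1/\mu_i$ cancels the visitation weight in the gradient, so a small gradient certifies global near-optimality. Second, although this bonus can be exponentially large, the score bound shows that a fixed step size is safe.

## 2. Related Works

### 2.1 Scores, Exponential Families, and Spanning Trees

Comte et al. (2025) assume a product-form stationary distribution and prove local convergence from sampled trajectories on countable state spaces. We treat arbitrary finite MDPs, with access to approximate gradients, and prove global convergence.

Our representation comes from the Markov chain tree theorem (see Anantharam and Tsoucas, 1989). Multiplicative perturbation bounds for stationary distributions are well known (O'Cinneide, 1993; Solan and Vieille, 2003; Thiede et al., 2015), and the first inequality in (5) below is of this type. Anagnostides et al. (2022) combine the tree theorem with a logarithmic barrier to bound swap regret in games. Müller and Montúfar (2022) describe state–action frequencies as rational functions of the policy.

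### 2.2 Policy-Gradient Methods and Barriers

Table 1 lists the closest guarantees. Mei et al. (2020) also give rates for softmax ascent, with constants that depend on the smallest probability assigned to an optimal action along the trajectory. Ju and Lan (2024) obtain strongly polynomial bounds for mirror-descent methods when the discount factor is fixed. Lee and Ryu (2026) treat multichain average-reward problems by mirror ascent over clipped policies. Policy iteration, the large-step limit of mirror descent, can take exponentially many steps (Fearnley, 2010).

| Method | Setting | Iterations | Reference |
|---|---|---|---|
| Softmax ascent | Discounted | Exponential in the worst case | Li et al. (2023) |
| Softmax ascent, barrier on the policy | Discounted, mismatch $\chi$ | $O(m^2\chi^2(1-\gamma)^{-6}\epsilon^{-2})$ | Agarwal et al. (2021) |
| Natural policy gradient | Discounted | $O((1-\gamma)^{-2}\epsilon^{-1})$ | Agarwal et al. (2021) |
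| Policy mirror descent | Discounted | $O\big(\frac1{1-\gamma}\log\frac1{(1-\gamma)\epsilon}\big)$ | Johnson et al. (2023) |
| Projected ascent | Average reward, ergodic | $O(1/\epsilon)$, with mixing and mismatch factors | Kumar et al. (2024) |
| Softmax ascent on (1) | Discounted, uniform start | $O\big(m^2n\log\frac m{(1-\gamma)\epsilon}\big)$ | Corollary 3 |
| Softmax ascent on (1) | Average reward, communicating | $O\big(m^2n^2\log\frac{mD}\epsilon\big)$ | Theorem 2 |

*Table 1: Iteration counts with exact gradients. The dimension-free bounds remain better when the horizon is short.*

Concave functions of the occupancy measure have been optimized by Hazan et al. (2019) and Zhang et al. (2020). C.-W. Lee et al. (2020) use a logarithmic barrier on occupancies in online learning, and Müller and Montúfar (2024) study natural gradients for such geometries.

Our schedule for $\beta$ is the classical short-step schedule of interior-point methods (Renegar, 1988). Those methods solve discounted MDPs with a logarithmic dependence on the horizon (Ye, 2005; Y. T. Lee and Sidford, 2014), and with better polynomial factors than ours. They take Newton steps on the linear program. What is new here is that unpreconditioned gradient steps on the policy parameters suffice. We know of no earlier policy-gradient bound that is polynomial in $m$ and $\log(1/(1-\gamma))$, and of no earlier counterpart to Theorem 5.

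## 3. Problem Formulation

### 3.1 Basic Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\mathrm{op}}$ for the operator norm, and $u\cdot v$ for the inner product. Logarithms are natural unless a base is shown. All constants in $O(\cdot)$ are universal.

### 3.2 Markov Decision Process

The state space $\mathcal S$ has $n$ elements, and each state has a finite nonempty set of actions. There are $m\ge2$ state–action pairs, denoted by $i=(s,a)$. The transition kernel is $P(s'\mid s,a)$, and the expected rewards are $r_i\in[0,1]$. For $\theta\in\mathbb R^m$, the softmax policy is
$$\pi(a\mid s,\theta)=\frac{e^{\theta_{s,a}}}{\sum_b e^{\theta_{s,b}}}.$$

**Assumption 1.** The MDP is communicating, that is, the state chain under the uniform policy is irreducible.

Equivalently, the diameter $D$ is finite. Here $D$ is the maximum, over $s\ne s'$, of the smallest expected travel time from $s$ to $s'$ that a policy can achieve, and $D=1$ if $n=1$. Deterministic policies may have several recurrent classes, and chains may be periodic. A weakly communicating MDP reduces to this case by deleting the states that are transient under every policy.

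### 3.3 Stationary Analysis and Optimality Criterion

A probability vector $\mu'$ on state–action pairs is *invariant* if
$$\sum_a\mu'_{s',a}=\sum_{s,a}\mu'_{s,a}P(s'\mid s,a)\quad\text{for all }s'.$$
Each softmax policy has a unique stationary state distribution $d(\cdot\mid\theta)$, which is positive. We set
$$\mu_{s,a}(\theta)=d(s\mid\theta)\,\pi(a\mid s,\theta),\qquad J(\theta)=r\cdot\mu(\theta).$$
Let $J^\star$ be the supremum of the upper long-run expected average reward, over all initial states and all history-dependent policies.

Discounted problems are a special case. Given $\gamma\in(0,1)$ and an initial distribution $\nu$, delete the states that cannot be reached from $\nu$, and use the *restart kernel*
$$P^\gamma(s'\mid s,a)=\gamma P(s'\mid s,a)+(1-\gamma)\nu(s').\tag{2}$$
It satisfies Assumption 1 for any $P$. Its stationary distribution is the normalized discounted occupancy measure. Hence $J(\theta)=(1-\gamma)V^\theta(\nu)$ and $J^\star\ge(1-\gamma)V^\star(\nu)$, where $V^\theta$ and $V^\star$ are the discounted value functions.

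## 4. Score-Aware Barrier

### 4.1 Spanning Trees and Exponential Family

We use the Markov chain tree theorem in the following form. For a finite Markov chain, let $z_s$ be the sum, over spanning trees directed toward $s$, of the product of the transition probabilities along the edges. Then $\sum_s z_s>0$ if and only if the chain has a single recurrent class. In that case its stationary distribution is proportional to $z$.

A *configuration* is a triple $\omega=(s,\sigma,T)$. It consists of a root $s$, a deterministic policy $\sigma$, and a spanning tree directed toward $s$, in which $T(u)$ is the successor of $u\ne s$. Define
$$\Phi(\omega)=\prod_{u\ne s}P(T(u)\mid u,\sigma(u)),\qquad I(\omega)=(s,\sigma(s)),\qquad x_{u,a}(\omega)=\mathbb 1[\sigma(u)=a].$$
Let $\Omega$ be the set of configurations with $\Phi(\omega)>0$. There are $n^{n-1}$ rooted trees and at most $(m/n)^n$ deterministic policies, so $|\Omega|\le m^n$. Consider the exponential family
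$$p(\omega\mid\theta)=\frac{\Phi(\omega)\,e^{\theta\cdot x(\omega)}}{Z(\theta)},\qquad\omega\in\Omega,\tag{3}$$
where $Z(\theta)$ normalizes. Let $Z_i(\theta)$ be the part of the sum $Z(\theta)$ that comes from configurations with $I(\omega)=i$.

### 4.2 Scores and Curvature

**Theorem 1.** *Under Assumption 1, $\mu_i(\theta)=Z_i(\theta)/Z(\theta)$ for all $i$ and $\theta$. With expectations taken under (3),*
$$\nabla\log\mu_i(\theta)=\mathbb E[x\mid I=i]-\mathbb E[x],\qquad\nabla J(\theta)=\mathrm{Cov}[r_I,x].\tag{4}$$
*Consequently, for all $\theta$ and $\theta'$,*
$$|\log\mu_i(\theta')-\log\mu_i(\theta)|\le\sqrt{2n}\,|\theta'-\theta|,\qquad|\nabla^2J(\theta)|_{\mathrm{op}}\le n/2.\tag{5}$$

*Proof.* By the tree theorem, $\mu_{s,a}(\theta)$ is proportional to
$$\pi(a\mid s,\theta)\sum_T\prod_{u\ne s}\sum_b\pi(b\mid u,\theta)P(T(u)\mid u,b)=\sum_{\omega:\,I(\omega)=(s,a)}\Phi(\omega)\prod_u\pi(\sigma(u)\mid u,\theta).$$
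The last product equals $e^{\theta\cdot x(\omega)}$ times a factor that does not depend on $\omega$. This proves the first claim. Differentiating $\log Z_i-\log Z$ and $J=\mathbb E[r_I]$ gives (4).

Two values of $x$ differ in at most $2n$ coordinates, so their convex hull has diameter at most $\sqrt{2n}$. This bounds the score and proves the first part of (5). For a unit vector $v$, a second differentiation gives
$$v^\top\nabla^2J\,v=\mathbb E\big[(r_I-J)\,(v\cdot(x-\mathbb E x))^2\big].$$
Its absolute value is at most $\mathrm{Var}(v\cdot x)\le2n/4$. ∎

### 4.3 Barrier-Based Policy-Gradient Algorithm

Algorithm 1 takes constant-size gradient steps on $F_\beta$, and raises $\beta$ whenever the gradient is small. It uses neither the diameter nor a mixing time.

**Algorithm 1** (input: $\theta_0\in\mathbb R^m$ and $\epsilon\in(0,1)$)

1. Set $\theta\leftarrow\theta_0$, $\beta\leftarrow1$, and $\alpha\leftarrow1/(80mn)$.
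2. Compute $H\leftarrow\mathrm{Gradient}(\theta,\beta)$.
3. If $|H|>2/5$, set $\theta\leftarrow\theta+\alpha H$ and go to line 2.
4. If $\beta\ge m/\epsilon$, return $\theta$.
5. Set $\beta\leftarrow(1+m^{-1/2})\beta$ and go to line 2.

An exact gradient costs one policy evaluation, that is, the computation of a stationary distribution and of an advantage function (Lemma 6). The spanning trees appear only in the analysis.

## 5. A Global Convergence Result

### 5.1 Assumption on the Gradient

**Assumption 2.** The output $H$ of $\mathrm{Gradient}(\theta,\beta)$ satisfies $|H-\nabla F_\beta(\theta)|\le1/10$ and $\sum_aH_{s,a}=0$ for every $s$.

The errors may be biased or adversarial. The exact gradient satisfies the second condition, so centering an estimate at each state enforces it without increasing the error.

### 5.2 Convergence Results

For $\beta\ge0$, define the gaps
$$\Delta_\beta(\theta)=\sup_{\theta'}F_\beta(\theta')-F_\beta(\theta),\qquad\Gamma(\theta)=\Delta_0(\theta).$$
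Since $B\le0$, we have $\Gamma(\theta)\le-B(\theta)$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 returns $\theta$ with $J^\star-J(\theta)\le\epsilon$ after at most*
$$1+1250\,mn\,(1+\Gamma(\theta_0))+(1+2500\,mn)\big\lceil2\sqrt m\log(m/\epsilon)\big\rceil\tag{6}$$
*gradient calls. Every update has length at most $1/(4\sqrt{2n})$. Moreover, $\Gamma(0)\le mn\log(mnD)$. From the uniform policy, the number of calls is therefore*
$$O\big(m^2n^2\log(mD)+m^{3/2}n\log(m/\epsilon)\big).$$

**Corollary 3 (Discounted MDPs).** *Run Algorithm 1 from $\theta_0=0$ on the restart kernel (2) with accuracy $(1-\gamma)\epsilon$, under Assumption 2. The output satisfies $V^\star(\nu)-V^\theta(\nu)\le\epsilon$, and the following bounds hold.*

*(i) If $\nu_{\min}=\min_s\nu(s)>0$, the number of calls is $O\big(m^2n\log\frac{m}{(1-\gamma)\nu_{\min}\epsilon}\big)$.*

*(ii) For arbitrary $\nu$, it is $O\big(m^2n^2\log\frac m{(1-\gamma)p\epsilon}\big)$, where $p$ is the smallest positive entry of $P^\gamma$.*

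*(iii) If $\nu$ is uniform and $P,r,\gamma$ are rational, then for a suitable $\epsilon$ the most likely actions of the output form an exactly optimal policy. The number of calls is polynomial in the bit length of $(P,r,\gamma)$.*

### 5.3 Lower Bound

The logarithms of the horizon and the accuracy reflect the distance that the parameter must travel.

**Proposition 4.** *For every $\gamma\in(0,1)$, there is a two-state discounted MDP with the following property. For $\epsilon\le1/4$, every $\theta$ with $J^\star-J(\theta)\le\epsilon$ satisfies*
$$|\theta|\ge\frac1{\sqrt2}\log\frac1{4\epsilon(1-\gamma)}.$$

Any method that starts at zero and takes steps of bounded length thus needs $\Omega(\log\frac1{\epsilon(1-\gamma)})$ steps as $\epsilon(1-\gamma)\to0$.

### 5.4 Horizon-Free Initialization

The transition kernel enters (6) only through $\Gamma(\theta_0)$. When $P$ is known, the family (3) lets us reduce this term quickly. Indeed, squaring all of its weights amounts to squaring the transition probabilities and doubling $\theta$.

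**Theorem 5.** *Suppose that Assumption 1 holds and that $P$ is known.*

*(i) One can find $\theta_0$ with $\Gamma(\theta_0)\le1/4$ using $O\big(m^2n^2\log m\cdot\log(m\log(2D))\big)$ gradient calls on auxiliary MDPs of the same size.*

*(ii) One can find $\theta_0$ with $\Gamma(\theta_0)=O(mn\log m)$ using $O(m^5n^5\log m)$ policy evaluations on MDPs of the same size, and one application of the Frank–Tardos algorithm to the binary exponents of $P$.*

*In particular, an $\epsilon$-optimal policy can be computed with*
$$O\big(m^5n^5\log m+m^{3/2}n\log(1/\epsilon)\big)$$
*policy evaluations, whatever the transition probabilities.*

Applied to (2), the last bound gives $(1-\gamma)(V^\star(\nu)-V^\theta(\nu))\le\epsilon$ with no dependence on $\gamma$ or $\nu$. Theorem 5 counts evaluations in exact real arithmetic, and makes no claim about bit complexity. Its proof is in Appendix C.

### 5.5 Proof Outline for Theorem 2

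Write $\mu=\mu(\theta)$ and $g=\nabla F_\beta(\theta)$. The lemmas below are proved in Appendix A, where they are also assembled into the theorem.

#### Step 1: An Exact Expression for the Improvement

Freeze the reward $c_i=\beta r_i+1/\mu_i$, whose stationary mean is $\beta J(\theta)+m$. Let $h$ solve the Poisson equation for $c$ under $\pi(\theta)$. The advantages
$$A_i=c_i-\beta J(\theta)-m+\sum_{s'}P(s'\mid i)h(s')-h(s),\qquad i=(s,a),\tag{7}$$
then satisfy $\sum_a\pi(a\mid s,\theta)A_{s,a}=0$ for every $s$. The next lemma is the policy-gradient theorem together with the performance-difference identity (Kakade and Langford, 2002), both applied to $c$.

**Lemma 6.** *We have $g_i=\mu_iA_i$ and $\sum_ag_{s,a}=0$. For every invariant $\mu'$, with $y_i=\mu'_i/\mu_i$,*
$$\beta\big(r\cdot\mu'-J(\theta)\big)=\sum_i(y_i-1)(g_i-1).\tag{8}$$
*In particular, if $\mu'=\mu(\theta')$, then*
$$F_\beta(\theta')-F_\beta(\theta)=\sum_iy_ig_i-\sum_i(y_i-1-\log y_i).\tag{9}$$

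#### Step 2: A Small Gradient Is a Global Certificate

**Lemma 7.** *Suppose that $\beta\ge0$ and $|g|\le1/2$. Then:*

*(i) $\beta(J^\star-J(\theta))\le m$;*

*(ii) $\mu'_i\le2(m+\beta)\mu_i$ for every invariant $\mu'$ and every $i$;*

*(iii) $\Delta_{(1+\rho)\beta}(\theta)\le(1+\rho)^2/4+m\rho^2$ for every $\rho\ge0$.*

Part (ii) explains why no mismatch coefficient appears. Each time $\beta$ is raised, the current policy covers every other policy up to a factor $2(m+\beta)$.

#### Step 3: A Large Gradient Gives a Fixed Gain

This is the step that uses the score bound.

**Lemma 8.** *Suppose that Assumption 2 holds and $|H|>2/5$. Suppose also that $\beta\in[0,1]$ or $\Delta_\beta(\theta)\le2$. Then $\alpha|H|\le1/(4\sqrt{2n})$, and*
$$F_\beta(\theta+\alpha H)-F_\beta(\theta)\ge\frac1{1250\,mn}.$$

#### Step 4: The Initial Gap Is Logarithmic

**Lemma 9.** *Let $p\in(0,1]$. Suppose that every nonempty proper set of states has an outgoing transition $(u,b,s')$ with $P(s'\mid u,b)\ge p$. Then $-B(0)\le mn\log(m/p)$. Under Assumption 1, one may take $p=1/(nD)$.*

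## 6. Example: A Combination Lock

Let $\mathcal S=\{1,\dots,n\}$ with $n\ge2$, and give each state two actions. The action *reset* leads to state 1. The action *forward* leads from $s<n$ to $s+1$ and keeps state $n$ in place. The only nonzero reward is $r_{n,\mathrm{forward}}=1$. Then $J^\star=1$ and $J(\theta)=\mu_{n,\mathrm{forward}}(\theta)$. Under the uniform policy, $J(0)=\min_i\mu_i(0)=2^{-n}$.

By Theorem 1, on the ball $|\theta|\le1/\sqrt{2n}$ we have
$$J(\theta)\le e\,2^{-n},\qquad|\nabla J(\theta)|\le e\sqrt{2n}\,2^{-n}.$$
Ascent on $J$ with step size $\eta$ therefore needs at least $2^n/(2en\eta)$ steps to leave this ball.

The same bound holds after adding any concave $L$-smooth regularizer that is maximized at zero, provided that $\eta\le2/L$. The reason is that a gradient step on such a regularizer does not increase $|\theta|$. This covers the usual barrier on the policy.

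For the barrier on the stationary distribution, $\Gamma(0)\le2n^2\log2$. Algorithm 1 thus terminates after $O(n^4+n^{5/2}\log(1/\epsilon))$ calls.

## 7. Conclusion

The stationary distribution of a finite MDP is a marginal of an exponential family in the softmax parameter, so its score is bounded without any mixing assumption. This lets plain gradient ascent follow the central path of the MDP's linear program, and yields a polynomial iteration bound with only a logarithmic dependence on the horizon.

Our results count gradient evaluations, not samples. Meeting Assumption 2 from a single trajectory can be expensive while some states are rarely visited, and we do not prove a sample-complexity bound. We also do not claim that the exponents of $m$ and $n$ are optimal.

## Appendix A. Proof of Theorem 2

### A.1 Proof of Lemma 6

For an invariant $\mu'$, the terms involving $h$ cancel when (7) is averaged under $\mu'$. Therefore
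$$\sum_i\mu'_iA_i=c\cdot\mu'-\beta J(\theta)-m=\beta\big(r\cdot\mu'-J(\theta)\big)+\sum_i(y_i-1).\tag{10}$$
Take $\mu'=\mu(\theta')$ and differentiate at $\theta'=\theta$, keeping $c$ and $A$ fixed. The middle expression gives $\sum_ic_i\nabla\mu_i=\nabla F_\beta(\theta)$.

The left-hand side equals $\sum_sd(s\mid\theta')\sum_a\pi(a\mid s,\theta')A_{s,a}$. The inner sums vanish at $\theta'=\theta$, so only the policy factor contributes. Its derivative with respect to $\theta'_{s,a}$ is $d(s\mid\theta)\pi(a\mid s,\theta)A_{s,a}$.

Hence $g_i=\mu_iA_i$ and $\sum_ag_{s,a}=0$, and the left-hand side of (10) equals $\sum_iy_ig_i$. Equation (8) follows because $\sum_ig_i=0$. Adding $B(\theta')-B(\theta)=\sum_i\log y_i$ gives (9). ∎

### A.2 Proof of Lemma 7

(i) Since $g_i\le1$, we have $A_i\le1/\mu_i$. By (7), for every $i=(s,a)$,
$$\beta r_i+\sum_{s'}P(s'\mid i)h(s')-h(s)\le\beta J(\theta)+m.$$
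Take expectations along the trajectory of any policy and average over time. The terms in $h$ telescope, which gives $\beta J^\star\le\beta J(\theta)+m$.

(ii) By (8), $\sum_iy_i(1-g_i)=m-\beta(r\cdot\mu'-J(\theta))\le m+\beta$. Each $y_i$ is nonnegative, and each $1-g_i$ is at least $1/2$.

(iii) Put $z_i=(1+\rho)g_i-\rho$, so that $1-z_i=(1+\rho)(1-g_i)\ge1/2$. By (8), for every $\theta'$,
$$F_{(1+\rho)\beta}(\theta')-F_{(1+\rho)\beta}(\theta)=\sum_i\big[\log y_i-(1-z_i)(y_i-1)\big].$$
Maximizing each term over $y_i>0$ bounds it by $-z_i-\log(1-z_i)$. This is at most $z_i^2$, because $z_i\le1/2$. Finally, $\sum_ig_i=0$ gives $\sum_iz_i^2=(1+\rho)^2|g|^2+m\rho^2$. ∎

### A.3 Proof of Lemma 8

We first consider a step size $\tau\in(0,\alpha]$ such that $w:=\tau\sqrt{2n}\,|H|\le1/4$. Let $\theta'=\theta+\tau H$ and $y_i=\mu_i(\theta')/\mu_i$. Theorem 1 gives $|\log y_i|\le w$.

By the form of the softmax policy, $y_{s,a}=\kappa_se^{\tau H_{s,a}}$ for some $\kappa_s>0$. Since $\sum_aH_{s,a}=0$, the number $\kappa_s$ lies between $\min_ay_{s,a}$ and $\max_ay_{s,a}$. The mean value theorem then gives
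$$y_{s,a}-\kappa_s=\xi_{s,a}\,\tau H_{s,a},\qquad\xi_{s,a}\in[e^{-1/4},e^{1/4}].$$
Using $\sum_ag_{s,a}=0$ and $|H-g|\le|H|/4$, we obtain
$$\sum_iy_ig_i=\tau\sum_i\xi_iH_ig_i\ge\Big(e^{-1/4}-\tfrac14e^{1/4}\Big)\tau|H|^2\ge0.45\,\tau|H|^2.$$
Since $e^u-1-u\le u^2$ for $|u|\le1$, we also have
$$\sum_i(y_i-1-\log y_i)\le mw^2=2mn\tau^2|H|^2\le\tau|H|^2/40.$$
Substituting both estimates into (9) yields
$$F_\beta(\theta+\tau H)-F_\beta(\theta)\ge\tfrac25\,\tau|H|^2.\tag{11}$$

We next check that $\tau=\alpha$ satisfies $w\le1/4$. If $\beta\le1$, Theorem 1 gives $|g|\le(m+1)\sqrt{2n}$. Thus $|H|\le2m\sqrt{2n}$ and $\alpha\sqrt{2n}\,|H|\le1/20$.

If instead $\Delta_\beta(\theta)\le2$, suppose for a contradiction that $\alpha\sqrt{2n}\,|H|>1/4$. Choose $\tau<\alpha$ with $w=1/4$. The right-hand side of (11) is then $1/(80n\tau)>m\ge2$, which exceeds $\Delta_\beta(\theta)$.

Hence (11) holds with $\tau=\alpha$. As $|H|>2/5$, the gain is at least $(2/5)^3\alpha=1/(1250mn)$. ∎

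### A.4 Proof of Lemma 9

Fix $i=(s,a)$. Set $\sigma(s)=a$ and $U=\mathcal S\setminus\{s\}$. While $U$ is nonempty, choose a transition $(u,b,s')$ out of $U$ with probability at least $p$, set $\sigma(u)=b$ and $T(u)=s'$, and remove $u$ from $U$.

This builds a configuration with $I=i$ and $\Phi\ge p^n$. Since $Z(0)\le|\Omega|\le m^n$, we get $\mu_i(0)\ge(p/m)^n$. Summing logarithms gives the bound.

For the last claim, let $q$ be the largest one-step probability of leaving a nonempty proper set $U$. Every policy needs at least $1/q$ steps in expectation to leave $U$, so $q\ge1/D$. Some single transition out of $U$ therefore has probability at least $1/(nD)$. ∎

### A.5 Combining the Bounds

Call a maximal sequence of gradient calls with the same $\beta$ a *phase*. Every call in a phase except the last one produces an update. At the last call $|H|\le2/5$, so $|g|\le1/2$.

The first phase starts with $\Delta_1(\theta_0)\le1+\Gamma(\theta_0)$. By Lemma 8, it contains at most $1250mn(1+\Gamma(\theta_0))$ updates.

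By Lemma 7(iii) with $\rho=m^{-1/2}$, every later phase starts with a gap of at most 2. Lemma 8 applies by induction throughout the phase, since each update decreases the gap. Such a phase thus contains at most $2500mn$ updates.

Because $\log(1+m^{-1/2})\ge1/(2\sqrt m)$, there are at most $\lceil2\sqrt m\log(m/\epsilon)\rceil$ later phases. This proves (6). At termination, Lemma 7(i) gives $J^\star-J(\theta)\le m/\beta\le\epsilon$. The bound on the step length is part of Lemma 8, and the bound on $\Gamma(0)$ follows from Lemma 9. ∎

## Appendix B. Proofs of Corollary 3 and Proposition 4

### B.1 Proof of Corollary 3

The accuracy guarantee follows from Theorem 2 and Section 3.3. For (i), the restart gives $\mu_i(0)\ge(1-\gamma)\nu_{\min}/m$, so that $\Gamma(0)\le m\log\frac m{(1-\gamma)\nu_{\min}}$. For (ii), apply Lemma 9.

For (iii), let $\delta$ be the smallest positive value of $V^\star(s)-Q^\star(s,a)$. If there is no positive value, every policy is optimal. Otherwise, Cramer's rule bounds $\log(1/\delta)$ by a polynomial in the bit length. The discounted performance-difference identity reads
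$$(1-\gamma)\big(V^\star(\nu)-V^\theta(\nu)\big)=\sum_{s,a}\mu_{s,a}(\theta)\big(V^\star(s)-Q^\star(s,a)\big).$$
A most likely action at any state has $\mu_{s,a}(\theta)\ge(1-\gamma)/(mn)$. If $\epsilon<\delta/(mn)$, every such action must therefore be optimal. Now apply (i). ∎

### B.2 Proof of Proposition 4

The process starts in state 1. There, the action *stay* earns 1 and remains in place, while *leave* earns 0 and moves to an absorbing state with reward 0. Thus $J^\star=1$. If $q$ is the probability of *leave*, then
$$1-J(\theta)=\frac q{1-\gamma+\gamma q}.$$
This is at most $\epsilon\le1/4$ only if $q\le2\epsilon(1-\gamma)\le1/2$. In that case,
$$\sqrt2\,|\theta|\ge\theta_{1,\mathrm{stay}}-\theta_{1,\mathrm{leave}}=\log\frac{1-q}q\ge\log\frac1{4\epsilon(1-\gamma)}.\qquad∎$$

## Appendix C. Proof of Theorem 5

If $n=1$, then $\Gamma(0)=0$, so assume $n\ge2$.

### C.1 Proof of Part (i)

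For $j\ge0$, define the tempered kernel
$$P_j(s'\mid s,a)=\frac1n\,P(s'\mid s,a)^{2^{-j}},\qquad s'\ne s,$$
with the remaining mass placed on $s$. Let $B_j$ and $\Gamma_j$ be its barrier and gap. All these kernels are communicating and share the set $\Omega$. The factor $1/n$ cancels in (3), so $B_0=B$.

**Lemma 10.** *For all $j\ge1$ and all $\theta$, $|\Gamma_{j-1}(2\theta)-2\Gamma_j(\theta)|\le2mn\log m$.*

*Proof.* Up to a common factor, the weight of each configuration under $(P_{j-1},2\theta)$ is the square of its weight under $(P_j,\theta)$. For at most $m^n$ nonnegative numbers $z_\omega$,
$$m^{-n}\Big(\sum z_\omega\Big)^2\le\sum z_\omega^2\le\Big(\sum z_\omega\Big)^2.$$
Apply this to $Z_i$ and to $Z$, take logarithms, and sum over $i$. The result is $|B_{j-1}(2\theta)-2B_j(\theta)|\le mn\log m$ for every $\theta$. The suprema obey the same bound, and the lemma follows. ∎

Let $K=\lceil\log_2(-B(0))\rceil$, which is positive because $-B(0)\ge m\log m>1$. Iterating Lemma 10 at $\theta=0$ gives
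$$\Gamma_K(0)\le2^{-K}\Gamma(0)+2mn\log m\le1+2mn\log m.$$

Start at $\theta=0$. For $j=K,\dots,0$, run lines 2–3 of Algorithm 1 on $P_j$ with $\beta=0$ until $|H|\le2/5$. If $j>0$, then replace $\theta$ by $2\theta$.

By Lemma 7(iii) with $\rho=0$, each stage ends with $\Gamma_j(\theta)\le1/4$. By Lemma 10, the next stage starts with a gap of at most $1+2mn\log m$. By Lemma 8, each stage uses $O(m^2n^2\log m)$ calls. Finally, Lemma 9 gives $K=O(\log(m\log(2D)))$. ∎

### C.2 Proof of Part (ii)

We use the following theorem of Frank and Tardos (1987). Given $u\in\mathbb Q^M$ and a positive integer $N$, a polynomial-time algorithm finds $\bar u\in\mathbb Z^M$ such that
$$\|\bar u\|_\infty\le2^{4M^3}N^{M(M+2)},$$
and such that $\bar u\cdot v$ and $u\cdot v$ have the same sign for every $v\in\mathbb Z^M$ with $\|v\|_1\le N-1$.

**A surrogate model.** Index by $e$ the $M\le mn$ transitions $(s,a,s')$ with $s'\ne s$ and positive probability $P_e$. Apply the theorem to $u_e=\lfloor\log_2P_e\rfloor$ with $N=4n$. Sign preservation gives $\bar u_e\le0$. Put
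$$b=n\log_2(2n),\qquad C=\lceil2b+\log_2(2m)\rceil+1,\qquad\bar P_e=2^{C\bar u_e}/n,$$
and place the remaining mass on self-loops. The kernels $P$ and $\bar P$ share the set $\Omega$. We mark quantities of $\bar P$ with a bar.

By Lemma 9, $\log(-\bar B(0))=O(m^3n^3)$. The procedure of Section C.1, applied to $\bar P$, therefore uses $O(m^5n^5\log m)$ calls. It ends at a parameter $\bar\theta$ with $|\nabla\bar B(\bar\theta)|\le1/2$. By Lemma 7(ii),
$$\bar\mu'_i\le2m\,\bar\mu_i(\bar\theta)\quad\text{for every }i\text{ and every }\bar P\text{-invariant }\bar\mu'.\tag{12}$$

**Rounding to deterministic policies.** Fix $i$ and consider the law (3) for $(\bar P,\bar\theta)$. Visit the states one at a time. At each state $s$, condition on a value of $\sigma(s)$ that has positive conditional probability and does not decrease the conditional probability of $\{I=i\}$. Such a value exists by averaging.

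By the tree theorem, a choice has positive probability exactly when the policy with these actions fixed has a single recurrent class. The conditional probability of $\{I=i\}$ is then the stationary probability of $i$ under that policy. So at most $m$ evaluations produce a deterministic policy $\sigma_i$ whose stationary distribution satisfies
$$\bar\mu^{\sigma_i}_i\ge\bar\mu_i(\bar\theta).\tag{13}$$
Doing this for every $i$ takes at most $m^2$ evaluations.

**Transfer to the true model.** Let $\chi(\omega)\in\{0,1\}^M$ indicate the $n-1$ transitions used by $\omega$. Let $\Sigma_i$ be the set of deterministic policies that occur in a configuration with $I=i$. For $\sigma\in\Sigma_i$, define
$$\tau_i(\sigma;u)=\max_{\omega:\,I(\omega)=i}u\cdot\chi(\omega)-\max_\omega u\cdot\chi(\omega),$$
where both maxima run over the configurations in $\Omega$ whose policy is $\sigma$.

There are at most $n^{n-1}$ such configurations, and $0\le\log_2\Phi(\omega)-u\cdot\chi(\omega)\le n-1$. The tree theorem therefore gives
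$$|\log_2\mu_i^\sigma-\tau_i(\sigma;u)|\le b,\qquad|\log_2\bar\mu_i^\sigma-C\tau_i(\sigma;\bar u)|\le b.\tag{14}$$
Combining (12)–(14), for every $\sigma\in\Sigma_i$,
$$\tau_i(\sigma;\bar u)-\tau_i(\sigma_i;\bar u)\le\frac{2b+\log_2(2m)}C<1.$$
The left-hand side is an integer, so $\sigma_i$ maximizes $\tau_i(\cdot\,;\bar u)$.

Comparing two configurations involves an integer vector of $\ell_1$-norm at most $2(n-1)$. Hence the same configurations attain the maxima for $u$ and for $\bar u$. Comparing two values of $\tau_i$ then involves an integer vector of $\ell_1$-norm at most $4(n-1)$. It follows that $\sigma_i$ also maximizes $\tau_i(\cdot\,;u)$, and (14) yields
$$\mu_i^{\sigma_i}\ge4^{-b}\max_{\sigma\in\Sigma_i}\mu_i^\sigma\ge4^{-b}\sup_\theta\mu_i(\theta).$$
The last inequality holds because, by conditioning on $\sigma$ in (3), $\mu(\theta)$ is a convex combination of the vectors $\mu^\sigma$.

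**Averaging.** The vector $\mu^\circ=\frac1m\sum_i\mu^{\sigma_i}$ is positive and invariant for $P$. Set $\theta_0=\log\mu^\circ$ coordinatewise. The state marginal of $\mu^\circ$ is stationary under $\pi(\theta_0)$, so $\mu(\theta_0)=\mu^\circ$. Therefore
$$\Gamma(\theta_0)\le\sum_i\log\frac{\sup_\theta\mu_i(\theta)}{\mu_i^\circ}\le m\log(m\,4^b)=O(mn\log m).$$
This proves (ii). The final claim of the theorem follows by substituting this bound into (6). ∎
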